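# Dual Methods for Separable Convex Problems under Affine Constraints: A Complexity Threshold between Blocks of Size One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—A block-separable convex function is minimized over a product of compact convex sets under known affine constraints. A method announces a vector of Lagrange multipliers and observes the optimal point and cost of every block. Only these calls are counted. For one-dimensional blocks, the square of a logarithm of the problem parameters and the inverse accuracy bounds the number of calls. For blocks of dimension two, every method, even a randomized one, needs $\Omega(\sqrt\kappa/\ln\kappa)$ calls on certain strongly convex problems of size polynomial in $\kappa=LR^2/\varepsilon$. Here, $\varepsilon$ is the accuracy, $R$ bounds the norm of a dual solution, and $L$ is the Lipschitz constant of the dual gradient on the ball of radius $3R$. Under this local smoothness condition, the dual fast gradient method is therefore optimal up to a logarithmic factor. If two-dimensional blocks may instead be offered individual prices, polylogarithmically many rounds again suffice.

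**Keywords:** separable convex optimization, dual problem, primal-dual methods, fast gradient method, Dantzig–Wolfe decomposition, lower complexity bounds.

## 1. INTRODUCTION

In this paper, we determine how much the dual approach of [1] can gain from separability of the objective. In [1], a strongly convex function of simple structure is minimized subject to $Ax=b$ by applying the fast gradient method (FGM) to the dual problem. Both problems are solved to accuracy $\varepsilon$ after $O(\sqrt{LR^2/\varepsilon})$ solutions of the inner Lagrangian problem. A distinctive feature of that analysis is that the dual gradient needs to be $L$-Lipschitz only on a ball whose radius is of the order of the norm $R$ of the dual solution.

Separability serves there to make a step cheap. However, a step also produces the response of every block, whereas the FGM chooses its next multiplier from the total residual alone. Can a method that uses all the responses, knows $A$ completely, and has unlimited computing power make substantially fewer steps?

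The classical lower bounds do not decide this, since they hide either the matrix or a function of many variables [2–5]. There are also reasons to expect a gain. Dantzig–Wolfe decomposition [6] keeps a separate model of every block. Separable problems with scalar variables can be solved through linear programs [7–9]. A sum of convex functions of few variables can be minimized with a nearly linear number of sequential queries to individual terms [10]. Stochastic methods that query the conjugates of individual blocks are analyzed in [11]. We know of no published bound that settles the question for blocks of fixed size.

In Section 2, we show that scalar blocks with compact feasible sets require only polylogarithmically many calls, without smoothness or strong convexity. Section 3 contains the main result. For blocks of size two, in sufficiently high dimension and under the local smoothness condition, no method improves on the estimate of [1] by more than a logarithmic factor. In Section 4, we show that this obstruction is caused by the use of a single multiplier vector for all blocks.

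## 2. LINEAR CONVERGENCE FOR ONE-DIMENSIONAL BLOCKS

We study the problem

$$g(x)=\sum_{i=1}^n g_i(x_i)\to\min_{Ax=b,\ x\in Q},\qquad Ax=\sum_{i=1}^nA_ix_i\in\mathbb R^m,\quad Q=\prod_{i=1}^nQ_i. \tag{1}$$

Here, $Q_i\subset\mathbb R^{d_i}$ is a compact convex set on which $\|x_i\|\le M$, and $g_i$ is finite, convex, and lower semicontinuous on $Q_i$. Unless marked otherwise, vector norms are Euclidean and matrix norms are spectral. The ball of radius $r$ about the origin is denoted by $B_r$. Problem (1) is assumed feasible, with a solution $x_*$ and optimal value $g_*$.

The dual problem, with the sign of $y$ opposite to that in [1], is

$$F(y)=\sum_{i=1}^nf_i(A_i^{\rm T}y)-\langle b,y\rangle\to\min_y,\qquad f_i(s)=\max_{x_i\in Q_i}\{\langle s,x_i\rangle-g_i(x_i)\}. \tag{2}$$

We assume that it has a solution $y_*\in B_R$. By the minimax theorem, $F(y_*)=-g_*$.

The argument $s$ of $f_i$ is the *price* of block $i$, and a maximizer in (2) is its *response*. A *call* at $y\in\mathbb R^m$ returns, for every $i$, a response $x_i(y)$ to the price $A_i^{\rm T}y$ and the value $g_i(x_i(y))$. A method knows $A,b,M,R,\varepsilon$, and its cost is the number of calls.

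A *dual $\varepsilon$-solution* is a point $y$ with $F(y)-F(y_*)\le\varepsilon$. A *primal $\varepsilon$-solution* is a point $x\in Q$ with

$$g(x)-g_*\le\varepsilon,\qquad R\|Ax-b\|\le\varepsilon. \tag{3}$$

Put

$$\Lambda=\log_2\left(2+\frac{nM\|A\|R}{\varepsilon}\right),\qquad \rho_0=\frac{\varepsilon}{16nM}.$$

Every response $x_i$ gives an affine minorant $\langle s,x_i\rangle-g_i(x_i)$ of $f_i$, exact at the price that produced it. Let $\varphi_i$ be the maximum of the minorants collected so far. Define

$$\Phi(y)=\sum_i\varphi_i(A_i^{\rm T}y)-\langle b,y\rangle,\qquad \Phi_*=\min_{y\in B_{2R}}\Phi(y)\le F(y_*).$$

By the minimax theorem, there are convex combinations $\bar\varphi_i(s)=\langle s,\bar x_i\rangle-\bar g_i$ of the collected minorants such that

$$\Phi_*=\min_{y\in B_{2R}}\Big\{\sum_i\bar\varphi_i(A_i^{\rm T}y)-\langle b,y\rangle\Big\}=-\sum_i\bar g_i-2R\|A\bar x-b\|. \tag{4}$$

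Convexity gives $\bar x\in Q$ and $g_i(\bar x_i)\le\bar g_i$.

Suppose that $F(y)-\Phi_*\le\varepsilon$. Then $y$ is a dual $\varepsilon$-solution, and (4) yields

$$g(\bar x)+2R\|A\bar x-b\|\le g_*+\varepsilon.$$

On the other hand, the definition of $F(y_*)$ gives $g(\bar x)\ge g_*-R\|A\bar x-b\|$. Hence $\bar x$ satisfies (3). It is therefore enough to reduce the gap $F(y)-\Phi_*$.

Let all $d_i=1$. Fix a vector $v$ such that

$$\frac{\|A_i\|}{2n}\le|A_i^{\rm T}v|\le2n\|A_i\|,\qquad i=1,\dots,n.$$

A standard Gaussian vector violates one of these inequalities with probability at most $1/\sqrt{2\pi}+1/(4n)<1$, so $v$ exists. Let $j_0$ be the least nonnegative integer with $2^{-j_0}\cdot16n^2R\|A\|\le\rho_0$. Then $j_0=O(\Lambda)$.

After an initial call at $y^0=0$, stage $k=0,1,\dots$ of the method is as follows.

1. Make calls at $y^k$ and at $y^k\pm2^{-j}\cdot8nRv$, $j=0,\dots,j_0$.
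2. Find a minimizer $\hat y$ of the updated model $\Phi$ on $B_{2R}$.
3. Set $y^{k+1}=(y^k+\hat y)/2$.

Fix $i$, and put $s=A_i^{\rm T}y^k$ and $\delta=A_i^{\rm T}(\hat y-y^k)$. We claim that the updated model satisfies

$$f_i(s+\delta/2)\le\tfrac12f_i(s)+\tfrac12\varphi_i(s+\delta)+M\rho_0. \tag{5}$$

If $|\delta|<\rho_0$, this holds because $f_i$ and $\varphi_i$ are $M$-Lipschitz and agree at $s$. Otherwise,

$$\rho_0\le|\delta|\le4R\|A_i\|\le8nR|A_i^{\rm T}v|,$$

so one of the calls in step 1 offered this block a price $s+t\delta$ with $t\in[1/2,1]$. By convexity,

$$\begin{aligned}f_i(s+\delta/2)&\le\Big(1-\frac1{2t}\Big)f_i(s)+\frac1{2t}f_i(s+t\delta),\\ \varphi_i(s+t\delta)&\le(1-t)f_i(s)+t\varphi_i(s+\delta).\end{aligned} \tag{6}$$

Since $f_i(s+t\delta)=\varphi_i(s+t\delta)$, inequality (5) follows.

Let $\Phi_*^k$ be the minimum of the model before stage $k$, and let $\Delta_k=F(y^k)-\Phi_*^k$. The numbers $\Phi_*^k$ do not decrease. Summing (5) over the blocks, we obtain

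$$F(y^{k+1})\le\tfrac12F(y^k)+\tfrac12\Phi_*^{k+1}+\frac\varepsilon{16},\qquad\text{whence}\qquad\Delta_{k+1}\le\frac{\Delta_k}2+\frac\varepsilon{16}.$$

Moreover, $\Delta_0=2R\|A(x(0)-x_*)\|\le4\sqrt nM\|A\|R$. Thus $O(\Lambda)$ stages suffice, and we have proved the following result.

**Theorem 1.** *Suppose that all blocks in problem* (1) *are one-dimensional and problem* (2) *has a solution in $B_R$. The method above finds a primal and a dual $\varepsilon$-solution using $O(\Lambda^2)$ calls, arranged in $O(\Lambda)$ groups of simultaneous calls.*

**Remark 1.** Step 2 is a Dantzig–Wolfe master problem [6], and averaging its multipliers with earlier ones is a known device [12]. Linear convergence obtained by comparing a model with the objective at a shortened step appears in iterative refinement [13]; see also [7–9]. The observation needed here is that one line in the dual space supplies a geometric grid to all blocks at once. Step 2 is an explicit convex program that may cost much more than an FGM step, so Theorem 1 makes no claim about running time.

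## 3. NEAR-OPTIMALITY OF THE FAST GRADIENT METHOD FOR TWO-DIMENSIONAL BLOCKS

Now let $g$ be 1-strongly convex, so that $\nabla F(y)=Ax(y)-b$. Assume that

$$\|\nabla F(y)-\nabla F(y')\|\le L\|y-y'\|,\qquad y,y'\in B_{3R}. \tag{7}$$

This implies condition (10) of [1]. By Theorem 1 of [1] and the derivation of Theorem 2 there, the FGM finds primal and dual $\varepsilon$-solutions in $O(1+\sqrt\kappa)$ calls, where $\kappa=LR^2/\varepsilon$. We construct problems with $d_i\le2$ on which this estimate is almost sharp.

Strong convexity gives

$$\tfrac12\|x-x(y)\|^2\le F(y)-\langle y,Ax-b\rangle+g(x),\qquad x\in Q. \tag{8}$$

Taking $y=y_*$ shows that a primal $\varepsilon$-solution satisfies $\|x-x_*\|^2\le4\varepsilon$. Taking $x=x_*$ shows that a dual $\varepsilon$-solution satisfies $\|x(y)-x_*\|^2\le2\varepsilon$. At the cost of one call, it therefore suffices to prove that $x_*$ is hard to approximate.

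The solution will follow a hidden path in a layered graph. Whether a node lies on the path is recorded in the products of triples of signs, with each sign held by a different block. A block reveals its sign only when its price lies in a certain cone. A random compression of the constraints prevents a method from reaching all three cones of a triple at more than a small fraction of the nodes.

*Parameters and graph.* Let $T$ be an integer exceeding a sufficiently large absolute constant. Put

$$\tau=T^{-6},\quad D=\tau^{-2},\quad\gamma=T^{-28},\quad m=T^{57},\quad J=\lceil154\log_2T\rceil,\quad W=2^J,$$

$$L=56,\qquad R=100T^{3/2},\qquad\varepsilon=T/5.$$

No attempt is made to optimize these constants.

The nodes are the pairs $u=(t,w)$, where $t\in\{0,\dots,T\}$ is the layer and $w\in\{0,1\}^J$ is the label. A node with $t<T$ has two successors $u^0,u^1$ in the next layer, obtained by deleting the first bit of its label and appending 0 or 1. Every node has at most two predecessors.

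Bits $\beta_1,\dots,\beta_T$ define a path $u_0,\dots,u_T$. Its root $u_0$ has the zero label, and $u_t$ is the successor of $u_{t-1}$ with appended bit $\beta_t$. The other successor is denoted by $u'_t$.

Call a triple in $\{-1,1\}^3$ *even* if the product of its entries is 1, and *odd* otherwise. For every node $u$ and every $j=1,\dots,D$, choose a triple

$$\sigma_{uj}=(\sigma_{uj1},\sigma_{uj2},\sigma_{uj3}),$$

which is even if $u$ lies on the path and odd otherwise. The path and these signs are the only data unknown to the method.

*The blocks.* Each block is specified by a nonnegative function $h$ that is a maximum of finitely many affine functions. Its set $Q_i$ is the convex hull of their gradients, and

$$g_i(x_i)=h^*(x_i)+\tfrac12\|x_i\|^2,$$

where $h^*$ is the convex conjugate. This function is 1-strongly convex. The response to a price $s$ is the unique solution of

$$x_i\in\partial h(s-x_i). \tag{9}$$

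In particular, the response is zero whenever $h(s)=0$.

We first define a matrix $A^0$. It has one row for each node $u$ and one for each index $(u,j,l)$, where $l=1,2,3$. The corresponding basis vectors are $e_u$ and $e_{ujl}$. There are three kinds of blocks.

1. For each node $u$, there is a scalar *link block*. Its column is $e_u-e_{u^0}-e_{u^1}$, or $e_u$ in the last layer, and
$$h(r)=2\max\{0,\,r-23\}.$$

2. For each $(u,j,l)$, there is a two-dimensional *sign block*. Its columns are $\tau e_u$ and $e_{ujl}$, and
$$h(r_1,r_2)=\tau\max\{0,\ 2|r_2|-2r_1-3\tau,\ r_1-\sigma_{ujl}r_2-12\tau\}. \tag{10}$$

3. For each $(u,j)$ and each of the four odd triples $\omega$, there is a scalar *parity block*. Its column is $\sum_l\omega_le_{ujl}-\tau e_u$, and
$$h(r)=\tau\max\{0,\,r-\tau\}.$$

We may take $M=2$. Each block involves at most four rows, and each row is involved in at most $7D+3$ blocks. Since $D\tau^2=1$, the Cauchy–Schwarz inequality bounds the contributions of the three kinds of blocks to $\|(A^0)^{\rm T}\eta\|^2$ by $9\|\eta\|^2$, $3\|\eta\|^2$, and $16\|\eta\|^2$. Hence

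$$\|A^0\|^2\le28. \tag{11}$$

Two properties of the blocks will be used.

**(B1)** If $|\eta_\nu|\le\tau/4$ for all rows $\nu$ involved in a block, its response to the prices $(A^0)^{\rm T}\eta$ is zero.

Indeed, direct substitution gives $h=0$ in all three cases.

**(B2)** If the price $s$ of a sign block satisfies $|s_2|\ge3|s_1|$, its response and the reported cost do not depend on its sign.

To see this, let $h_0$ be the function (10) with its last entry omitted. Let $z$ solve (9) for $h_0$, and put $r=s-z$. Since $|z_1|,|z_2|\le2\tau$, the second entry in (10) exceeds the third by at least

$$|r_2|-3r_1+9\tau\ge|s_2|-3|s_1|+\tau>0.$$

Thus $h(r)=h_0(r)$. As $h\ge h_0$ everywhere, we have $z\in\partial h(r)$, so $z$ is the response for either sign. Its cost is $\langle r,z\rangle-h_0(r)+\|z\|^2/2$, which proves (B2).

*Compression of the constraints.* The constraints of the hard problem are given by

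$$A=\Xi A^0,\qquad b=2\,\Xi e_{u_0},$$

where $\Xi$ has $m$ rows. Its columns are denoted by $\xi_u$ and $\xi_{ujl}$. We say that $y$ *exposes* the sign $(u,j,l)$ if

$$|\langle\xi_{ujl},y\rangle|<3\tau|\langle\xi_u,y\rangle|. \tag{12}$$

By (B2), the answer to a call depends only on the signs that it exposes.

We choose $\Xi$ with the following properties.

**(C1)** All entries of $\Xi^{\rm T}\Xi-I$ are at most $\gamma$ in absolute value. Consequently, the Gram matrix of any set of at most $1/(2\gamma)$ columns has its eigenvalues in $[1/2,2]$.

**(C2)** For every layer and all $y_1,y_2,y_3\in\mathbb R^m$, at most $28\tau W$ nodes $u$ of that layer have an index $j$ such that $y_l$ exposes $(u,j,l)$ for each $l=1,2,3$.

To prove that such a matrix exists, take independent columns with distribution $N(0,I/m)$. By Bernstein's inequality, a given entry violates (C1) with probability at most $2\exp(-c_0m\gamma^2)=2\exp(-c_0T)$, where $c_0>0$ is absolute. There are polynomially many entries in $T$, so (C1) holds with probability tending to one.

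For (C2), first fix $u,j$ and nonzero $y_1,y_2,y_3$; the zero vector exposes nothing. Given $\xi_u$, the three events (12) are independent. Their probabilities are at most $3\tau\sqrt{2/\pi}\,|Z_l|$, where $Z_l=\sqrt m\langle\xi_u,y_l\rangle/\|y_l\|$ is standard normal. By Hölder's inequality, all three occur with probability at most

$$27\tau^3(2/\pi)^{3/2}\,\mathbb E|Z_1|^3\le27\tau^3. \tag{13}$$

To make this estimate uniform, we use three standard facts about Vapnik–Chervonenkis (VC) dimension [14, Chapter 13; 15, Section 8.3].

- The sets $\{f>0\}$, with $f$ in a linear space of dimension $V$, form a class of VC dimension at most $V$.
- Intersections of three sets from such classes form a class of VC dimension $O(V)$.
- For a class of VC dimension at most $V$ and $W$ independent identically distributed samples, the expected supremum of the deviations of frequencies from probabilities is $O(\sqrt{V/W})$.

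After squaring, condition (12) is linear in $yy^{\rm T}$. Therefore the events in (13), as $y_1,y_2,y_3$ vary, form a class of VC dimension $O(m^2)$. Since (12) is strict, it suffices to consider rational vectors, so no measurability issue arises.

For a fixed layer and a fixed $j$, the $W$ quadruples $(\xi_u,\xi_{uj1},\xi_{uj2},\xi_{uj3})$ are independent and identically distributed. The sum of the suprema of the deviations over all layers and all $j$ thus has expectation

$$O(TDm/\sqrt W)=O(T^{-7}).$$

By Markov's inequality, this sum is at most $\tau$ with probability tending to one. In that event, the fraction of nodes in (C2) is at most $27\tau^3D+\tau=28\tau$.

We fix a matrix satisfying (C1) and (C2). Note that $A$ and $b$ do not depend on the path or the signs.

*The solution.* Let $S$ consist of all rows $u$ and $(u,j,l)$ belonging to the nodes $u_t$ and $u'_t$. Define $\eta\in\mathbb R^S$ by

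$$\begin{aligned}\eta_u&=50(T+1-t),&\eta_{ujl}&=\tau\eta_u\sigma_{ujl}&&\text{for }u=u_t,\\ \eta_u&=22,&\eta_{ujl}&=8\tau\sigma_{ujl}&&\text{for }u=u'_t.\end{aligned}$$

Then $|S|=O(T^{13})$ and

$$\|\eta\|^2=10^4\sum_{k=1}^{T+1}k^2+676T\le R^2/2.$$

Let $\Xi_S$ be the submatrix with columns in $S$, and put $y_*=\Xi_S(\Xi_S^{\rm T}\Xi_S)^{-1}\eta$. By (C1), $\|y_*\|\le R$. The vector $\Xi^{\rm T}y_*$ equals $\eta$ on $S$. Its other coordinates are bounded in absolute value by

$$2\gamma\sqrt{|S|}\,\|\eta\|=O(T^{-20})\le\tau/4.$$

We now compute all responses at $y_*$ from (9).

(a) A link block on the path has price 28, or 50 in the last layer, and responds with 2. Every other link block has price at most $22+\tau/2<23$ and responds with zero.

(b) At a node $u=u_t$, a sign block has price $\tau\eta_u(1,\sigma_{ujl})$, at which (10) vanishes. A parity block has price $\tau\eta_u(\langle\omega,\sigma_{uj}\rangle-1)\le0$, because $\sigma_{uj}$ is even and $\omega$ is odd. All these responses are zero.

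(c) At a node $u=u'_t$, a sign block with sign $\sigma$ has price $\tau(22,8\sigma)$. Its response is $\tau(1,-\sigma)$, since the last entry of (10) attains the maximum at $r=\tau(21,9\sigma)$. The parity block with $\omega=\sigma_{uj}$ has price $2\tau$ and responds with $\tau$. The other three have price $-30\tau$ and respond with zero.

(d) The sign and parity blocks of all remaining nodes respond with zero by (B1).

The link blocks contribute $2e_{u_0}-2\sum_{t=1}^Te_{u'_t}$ to $A^0x(y_*)$. For $u=u'_t$, the blocks in (c) contribute

$$\sum_{j=1}^D\Big[\sum_{l=1}^3\big(\tau^2e_u-\tau\sigma_{ujl}e_{ujl}\big)+\tau\Big(\sum_{l=1}^3\sigma_{ujl}e_{ujl}-\tau e_u\Big)\Big]=2D\tau^2e_u=2e_u.$$

Hence $Ax(y_*)=b$. Thus $y_*$ solves (2), and $x_*=x(y_*)$ is the unique solution of (1).

*Smoothness.* Let $y\in B_{3R}$. Call a row $\nu$ *large* if $|\langle\xi_\nu,y\rangle|>\tau/4$. There are fewer than $r_0=288R^2D$ large rows. Otherwise, since $r_0\le1/(2\gamma)$, applying (C1) to $r_0$ of them would give the contradiction

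$$18R^2=r_0\tau^2/16<2\|y\|^2\le18R^2.$$

For $y,y'\in B_{3R}$, put $z=x(y)-x(y')$. By (B1), the number of nonzero coordinates of $A^0z$ is at most

$$8r_0(7D+3)=O(T^{27})\le1/(2\gamma).$$

Therefore (C1) and (11) give $\|Az\|^2\le56\|z\|^2$. Adding inequality (8) for the pairs $(x(y'),y)$ and $(x(y),y')$ gives $\|z\|^2\le\langle y-y',Az\rangle$. It follows that $\|Az\|\le56\|y-y'\|$, which is (7).

*The information available to a method.* Choose $\beta_1,\dots,\beta_T$ independently and uniformly. Given the path, choose the triples independently and uniformly among those of the required parity. Consider a method that makes $N$ calls, where

$$(N+1)J\le T/2, \tag{14}$$

and outputs a vector $\hat x$. After conditioning on its internal randomness, we may assume that it is deterministic.

Any two signs of a triple are independent and uniform, whatever its parity. The signs can therefore be generated as they are first exposed, with ties resolved in a fixed order. The first two exposed signs of each triple are given by fair coins, independent of the path. The third is computed from them and from whether the node lies on the path. This procedure produces the correct joint distribution of the path and the answers.

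Define a *truncated run* with the same path and coins and one change. During call $k$, any third sign needed in a layer $t>kJ$ is computed as if its node were off the path.

Let $y_1,\dots,y_N$ be the points queried in the truncated run. The two runs coincide unless, for some $k\le N$ and $t>kJ$, the points $y_1,\dots,y_k$ together expose a whole triple at $u_t$.

These points depend only on the coins and on $\beta_1,\dots,\beta_{(k-1)J}$. For $t>kJ$, the label $(\beta_{t-J+1},\dots,\beta_t)$ of $u_t$ is uniform and independent of them. Applying (C2) to the $k^3$ ordered triples of queried points, we see that the event in question has probability at most $28\tau k^3$. Summing over $k$ and $t$, the runs differ with probability at most

$$28\tau T^5=28/T. \tag{15}$$

The output $\hat x$ of the truncated run depends only on the coins and on $\beta_1,\dots,\beta_{NJ}$. By (14), each node $u_t$ with $t\ge T/2$ is uniform in its layer and independent of $\hat x$.

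By (a), the link coordinates of $x_*$ in layer $t$ form a vector with the single nonzero entry 2 at $u_t$. The $W$ possible vectors are at mutual distance $2\sqrt2$. At most one of them can be at squared distance less than 2 from the corresponding part of $\hat x$. Hence, with probability at least $1-(T+1)/W$, every layer $t\ge T/2$ contributes at least 2 to $\|\hat x-x_*\|^2$.

Combining this with (15), we obtain for the actual run

$$\mathbb P\{\|\hat x-x_*\|^2\ge T\}\ge1-\frac{28}T-\frac{T+1}W\ge\frac34.$$

Since $T>4\varepsilon$, the consequences of (8) show that a method with at most $T/(2J)-2$ calls finds a primal or a dual $\varepsilon$-solution with probability at most $1/4$. This bound holds on average, and hence for at least one choice of the path and the signs.

*Arbitrary parameters.* In the construction, $LR^2/\varepsilon=2.8\cdot10^6T^2$, while $m$, $n$, and $\|A\|$ are bounded by a fixed power of $T$. For $\lambda,\mu>0$, replace $A,b,Q,g$ by $\lambda A,\ \lambda\mu b,\ \mu Q,\ \mu^2g(\cdot/\mu)$. This preserves 1-strong convexity and transforms $L,R,M,\varepsilon$ into $\lambda^2L,\ \mu R/\lambda,\ \mu M,\ \mu^2\varepsilon$. Both $\kappa$ and $\Lambda$ are unchanged.

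Given arbitrary $L,R,\varepsilon$ with $\kappa$ sufficiently large, take the largest $T$ such that $2.8\cdot10^6T^2\le\kappa$ and rescale to the given $L$ and $R$. The tolerance in the construction is then at least $\varepsilon$. We arrive at the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $L,R,\varepsilon>0$ and $\kappa=LR^2/\varepsilon\ge C$. Then there is a finite family of problems* (1), *with common $A$, $b$, and $M$, such that*

(i) *all blocks have dimension at most two and $g$ is* 1-*strongly convex;*

(ii) *the dual problem has a solution in $B_R$ and satisfies* (7);

(iii) *$m,n\le\kappa^C$ and $\Lambda\le C\ln\kappa$.*

*For every deterministic or randomized method that makes at most*

$$c\,\frac{\sqrt\kappa}{\ln\kappa}$$

*calls at arbitrary points of $\mathbb R^m$ and outputs a primal or a dual point, there is a problem in this family on which the output is an $\varepsilon$-solution with probability at most $1/4$.*

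**Remark 2.** Consider strongly convex problems satisfying (ii) and (iii), with blocks of dimension at most $d$. For $d=1$, Theorem 1 gives $O(\ln^2\kappa)$ calls. For every $d\ge2$, the complexity lies between $\Omega(\sqrt\kappa/\ln\kappa)$ and $O(\sqrt\kappa)$. Thus the exponent of $\kappa$ jumps directly from 0 to $1/2$. We do not know whether the remaining logarithm can be removed.

**Remark 3.** The exponent $1/2$ is proved for the local constant in (7). Remark 2 of [1] emphasizes that such a constant suffices for the FGM. The global constant $\|A\|^2$ of our problems may be larger by a polynomial factor. In terms of that constant, the proof gives only a lower bound $(\|A\|^2R^2/\varepsilon)^{c'}$ with a small absolute $c'>0$. This still excludes an analogue of Theorem 1 for $d=2$.

**Remark 4.** The use of triples is dictated by a count. A node carries $\tau^{-2}$ groups of signs, and a random call exposes a given sign with probability of order $\tau$. Single signs, or products of two signs, would therefore reveal the status of the node. Products of three do so with probability only $O(\tau)$.

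Several ingredients are borrowed. The hidden path is a form of pointer chasing [16], the parity blocks describe the parity polytope [17], and (C1) is a restricted isometry condition [18]. Shielding a hidden function by a steeper one, as in (10), resembles the wall function of [5]. Comparison with a truncated oracle is standard in lower bounds for parallel optimization [4, 5].

**Remark 5.** The FGM keeps its iterates near the solution [1], whereas the method of Theorem 1 makes distant calls. Leaving $B_{3R}$ is unavoidable: a method confined to this ball needs $\Omega(\sqrt\kappa/\ln\kappa)$ calls to find a primal $\varepsilon$-solution even for scalar blocks.

Indeed, replace the sign and parity blocks of each node $u$ by one block with column $e_u$. Give it $h=0$ on the path and $h(r)=2\max\{0,r-20\}$ elsewhere. At $y_*$, this block responds with 2 at the nodes $u'_t$ and with zero at all others. The verification of the solution and of (7) is otherwise unchanged. A call in $B_{3R}$ reveals the status only of nodes with large rows, and there are fewer than $r_0\le\tau W$ of these. The same truncation argument applies.

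## 4. APPLICATION TO THE COMPARISON OF COMMON AND INDIVIDUAL PRICES

Suppose now that, in one *round*, a method may offer every block its own price $s_i$, not necessarily of the form $A_i^{\rm T}y$ with a common $y$. We return to the assumptions of Section 2 and let $d_i\le2$. Scalar blocks are given a second coordinate fixed at zero.

We first need a one-dimensional procedure. Let $\psi\ge0$ be convex on $[0,a]$. Suppose that an evaluation returns its value and a subgradient $\psi'$ with $|\psi'|\le G$. We show that, for any $\theta>0$, a total of $O(\log_2(2+aG/\theta))$ evaluations suffices to ensure

$$\psi\le\tfrac32\underline\psi+\theta\quad\text{on }[0,a], \tag{16}$$

where $\underline\psi$ is the maximum of zero and the tangents obtained.

Start at $z=0$. At the current point, put $p=\psi(z)$ and $q=-\psi'(z)$. Stop if $p\le\theta$ or $q\le0$. Otherwise, put $z^+=z+p/(3q)$, stop if $z^+>a$, and move to $z^+$ if not.

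If the new value $q^+$ is positive, convexity gives $q^+\le q$ and $p^+/p\le1-q^+/(3q)$. Hence

$$p^+q^+\le\tfrac23pq.$$

This product argument is taken from Radzik's analysis of Newton's method [19]. At every nonterminal point, $\theta<p\le3aq$, so $\theta^2/(3a)\le pq\le3aG^2$. The claimed number of evaluations follows.

Let $z_*$ minimize $\psi$ on $[0,a]$. For $w\in[0,z_*]$, let $z$ be the last visited point not exceeding $w$. Then $\psi(w)\le\psi(z)$. Either $\psi(z)\le\theta$, or the tangent at $z$ has value at least $\frac23\psi(z)$ at $w$. This proves (16) on $[0,z_*]$. A symmetric pass from $a$ proves it on $[z_*,a]$.

We now modify step 1 of the method in Section 2. Take the affine functions $\bar\varphi_i$ from (4) for the model preceding stage $k$. With $s=A_i^{\rm T}y^k$, define

$$H_i(\delta)=f_i(s+\delta)-\bar\varphi_i(s+\delta)\ge0.$$

Its subgradients have norm at most $2M$. Offer the block the price $s$. Then apply the procedure above, with $\theta=M\rho_0$, to $H_i$ on every side of the squares

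$$\|\delta\|_\infty=2^{-j}\cdot4R\|A\|,\qquad j=0,1,\dots,$$

ending with the first square whose half-side is at most $\rho_0/2$. All blocks are treated simultaneously, so this takes $O(\Lambda^2)$ rounds. Steps 2 and 3 are unchanged.

For the updated model, put $\underline H_i(\delta)=\varphi_i(s+\delta)-\bar\varphi_i(s+\delta)\ge0$. By (16), $H_i\le\frac32\underline H_i+M\rho_0$ on all the squares.

Let $\delta=A_i^{\rm T}(\hat y-y^k)$. If $\|\delta\|\ge\rho_0$, then $t\delta$ lies on one of the squares for some $t\in[1/2,1]$. The two convexity inequalities (6), applied to $H_i$ and $\underline H_i$, give

$$H_i(\delta/2)\le\tfrac34\big(H_i(0)+\underline H_i(\delta)\big)+M\rho_0. \tag{17}$$

If $\|\delta\|<\rho_0$, the Lipschitz argument for (5) still applies. Subtracting $\bar\varphi_i$ and using nonnegativity again gives (17).

By (4), the affine function $\sum_i\bar\varphi_i(A_i^{\rm T}y)-\langle b,y\rangle-\Phi_*^k$ is nonnegative on $B_{2R}$. Its value at $y^{k+1}$ is therefore at most $3/4$ of the sum of its values at $y^k$ and $\hat y$. Adding this inequality to the inequalities (17), we find

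$$F(y^{k+1})-\Phi_*^k\le\tfrac34\big(\Delta_k+\Phi_*^{k+1}-\Phi_*^k\big)+\frac\varepsilon{16}.$$

Since $\Phi_*^{k+1}\ge\Phi_*^k$, it follows that $\Delta_{k+1}\le\frac34\Delta_k+\varepsilon/16$. Once more, $O(\Lambda)$ stages suffice, which proves the final result.

**Theorem 3.** *Suppose that all blocks in problem* (1) *have dimension at most two and problem* (2) *has a solution in $B_R$. With individual prices, a deterministic method finds a primal and a dual $\varepsilon$-solution in $O(\Lambda^3)$ rounds. In particular, the problems of Theorem* 2 *are solved in $O(\ln^3\kappa)$ rounds with individual prices, whereas they require $\Omega(\sqrt\kappa/\ln\kappa)$ rounds when each round uses one common multiplier vector.*

**Remark 6.** In both models, a round consists of solving one subproblem per block, and the final dual answer is a single multiplier vector. The separation in Theorem 3 is due entirely to the prices that may be offered during the search.
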